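# A Reduction of Satisfiability to Minimax TV-Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of bounded Total Variation (TV) can be estimated at the minimax rate, up to logarithms, in nearly linear time. We show that no polynomial-time algorithm extends this guarantee to two neighboring convex problems: denoising an image under a spatially weighted bound on its first and second differences, and recovering a univariate TV bounded signal from noisy linear measurements. Unless satisfiability has subexponential-time randomized algorithms, every polynomial-time estimator is essentially no better than outputting zero on some instances where the minimax estimator is better by a factor $\exp(c\sqrt{\log n})$. The assumption is a worst-case one, and the estimator's output is unrestricted. Under the planted clique hypothesis the gap becomes polynomial, and for general polytopes we find its exact exponent. When the minimax risk is $n^\alpha$, the best exponent that can be guaranteed in polynomial time is $(1+\alpha)/2$, and least squares attains it.

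## 1 Introduction

*Total variation* regularization (Rudin et al., 1992) recovers a signal from data $y$ by solving a convex program of the form
$$\min_\theta\ \|y-A\theta\|_2^2+\lambda\|D\theta\|_1 .$$
Here $D$ takes differences of nearby entries and $A$ describes the measurement. Different choices give the fused lasso, trend filtering, image denoising, deblurring and tomography.

The statistical problem behind this program is to estimate $\theta$ from
$$y=A\theta+\sigma Z,\qquad Z\sim N(0,I),\qquad \theta\in\Theta\subset\mathbb R^n,$$
where $\Theta$ is a class of signals with bounded $\|D\theta\|_1$. The worst-case risk and the minimax risk are
$$R(\hat\theta)=\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2,\qquad R^*=\inf_{\hat\theta}R(\hat\theta).$$

The basic case is well understood. For first differences on a line and $A=I$, Baby, Zhao and Wang (2021) attain $R^*$ up to logarithms in $O(n\log n)$ time, by a reduction to strongly adaptive online learning. They suggest that their tools may reach multivariate signals, trend filtering and deblurring. This is an instance of a question that runs through estimation under convex constraints:

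> *If one can optimize over a convex class in polynomial time, can one also estimate over it at nearly the minimax rate in polynomial time?*

Least squares can be far from minimax (Zhang, 2013; Chatterjee, 2014), but for many families of classes a better efficient estimator has been found. The familiar gaps between statistics and computation, such as sparse PCA, concern non-convex classes.

We answer the question in the negative, already for TV classes.

### 1.1 Problem Setup

Like Baby et al. (2021), we assume a known bound on the signal, which we scale to one.

**Problem 1 (weighted image denoising).** The signal is a rectangular image with $n$ pixels, $A=I$, and
$$\Theta=\Big\{\theta\in[-1,1]^n:\ \sum w_{ab}|\theta_a-\theta_b|+\sum w_{abc}|\theta_a-2\theta_b+\theta_c|\le C\Big\}.$$
The sums run over horizontally or vertically consecutive pairs and triples of pixels. An instance specifies the weights $w\ge0$, $C$ and $\sigma$.

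**Problem 2 (univariate TV reconstruction).** The class is the ordinary one,
$$\Theta=\Big\{\theta\in[-1,1]^n:\ \sum_i|\theta_{i+1}-\theta_i|\le C\Big\}.$$
An instance specifies $A$, $C$ and $\sigma$.

In our hard instances all these parameters are integers of size $n^{O(1)}$.

An *estimator* is a randomized algorithm that receives the instance and reads binary digits of $y$ on demand. It may output any vector. It has *ratio* $g(n)$ if $R(\hat\theta)\le g(n)R^*$ on all instances with $n$ large. The continuous distributions we use can be sampled with exponentially small error, which we ignore. Unmarked norms are Euclidean.

### 1.2 Notes on novelty and contributions

1. **Hardness from a worst-case assumption (Theorem 3).** A polynomial-time estimator with polylogarithmic ratio, for either problem, would put NP in randomized quasi-polynomial time. Even a slight improvement on the zero estimator is hard.
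2. **Polynomial gaps (Theorem 7).** Under the planted clique hypothesis, ratio $n^c$ is impossible for both problems. For generalized lasso classes, every exponent below $1/4$ is impossible.
3. **The exact price of efficiency (Theorem 8).** Under the same hypothesis, the bound $\sqrt{nR^*}$ satisfied by least squares has the best exponent that an efficient estimator can guarantee over polytopes.

We know of no earlier result that excludes a polylogarithmic ratio over polytopes.

The main construction turns a Boolean formula into a polytope that lies very close to a line segment. The direction of the segment encodes the satisfying assignment. Estimation over such a set is statistically a one-parameter problem, but any useful estimator must reveal the direction.

### 1.3 Related Work

Efficient near-minimax estimators are known for univariate TV and trend filtering (Donoho and Johnstone, 1998; Tibshirani, 2014), for unweighted grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016), and for TV inverse problems with a wavelet–vaguelette decomposition (del Álamo and Munk, 2020). The approach of Baby et al. (2021) has been extended to adversarial losses (Baby and Wang, 2021) and to multivariate lattices (Chatterjee and Goswami, 2023).

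Neykov (2023) characterizes $R^*$ for every bounded convex set. His estimator is not efficient, which leaves the computational question open. Positive answers cover symmetric polytopes with few facets (Javanmard and Zhang, 2012), linear images of $\ell_1$ balls (Zhang, 2013), ellitopes (Juditsky and Nemirovski, 2018), and certain type-2 bodies and symmetric norm balls (Neykov, 2025, 2026). Our results show that this list cannot grow to include all polytopes.

Most computational lower bounds in statistics start from an average-case conjecture (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). The closest worst-case result is that of Zhang, Wainwright and Jordan (2014) for sparse regression. Their class is non-convex, and their estimator must output a sparse vector. Appendix A credits the techniques we borrow.

## 2 Preliminaries

### 2.1 Systems and needles

**Definition 1.** A *system of size $s$* has a vector $\xi$ of at most $s$ unknowns, with two disjoint designated parts: a *visible* part $u\in\mathbb R^N$ and a *budgeted* part $x$. It also has an integer budget $1\le b\le s$ and an integer matrix $M$ with at most $s$ rows, each of $\ell_1$ norm at most $s$. Call $\xi$ *feasible* if
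$$\|\xi\|_\infty\le1,\qquad \|x\|_1\le b,\qquad \|M\xi\|_\infty\le1/s .$$
Let $K\subset\mathbb R^N$ be the set of visible parts of feasible vectors. For $\rho\ge1$ and a vector $u^*$ with at most two distinct entries, the system is a *$(u^*,\rho)$-needle* if

- $u^*$ is the visible part of a feasible $\xi^*$ with $M\xi^*=0$, and
- every point of $K$ is within distance $\rho$ of $\mathbb Ru^*$.

We allow $u^*=0$, in which case $K$ lies in a ball of radius $\rho$. Linear functions can be maximized over $K$ in time $s^{O(1)}$.

### 2.2 Change of measure

**Lemma 2.** Let $\mathcal E$ be an event concerning the output of a randomized procedure. Write $\mathbb P_u$ for its probability when the input is $N(u,\tau^2I)$. Then
$$\mathbb P_{u'}(\mathcal E)\ge \mathbb P_u(\mathcal E)^2\,e^{-\|u-u'\|^2/\tau^2}.$$

*Proof.* The likelihood ratio has second moment $e^{\|u-u'\|^2/\tau^2}$ under $\mathbb P_{u'}$. Apply the Cauchy–Schwarz inequality. ∎

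### 2.3 Hypotheses

- **(H0)** NP is not contained in randomized quasi-polynomial time.
- **(H1)** For some $\gamma>0$, satisfiability of formulas of length $t$ has no randomized algorithm with running time $2^{O(t^\gamma)}$.
- **(PC)** For every $\epsilon\in(0,1/2)$, no randomized polynomial-time test distinguishes, with vanishing error, $G(3N,1/2)$ from the same graph with a uniformly planted clique of size $\lceil N^{1/2-\epsilon}\rceil$.

The first two are worst-case hypotheses implied by the randomized exponential time hypothesis.

We also use the theorem of Valiant and Vazirani (1986). A formula of length $t$ can be mapped in randomized polynomial time to a 3-CNF formula so that unsatisfiable formulas stay unsatisfiable, and satisfiable ones have exactly one solution with probability $\Omega(1/t)$.

## 3 Main Results

### 3.1 Algorithm

Figure 1 uses an estimator to decide a 3-CNF formula with at most one solution. By adding variables forced to zero, we may assume that the number $v$ of variables is a large power of two. Lemmas 10 and 11 are in Appendix B.

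> **Inputs:** a formula, an estimator $\hat\theta$, and a function $\varepsilon(\cdot)$.
>
> 1. Build the system of Lemma 10, with polytope $K\subset\mathbb R^N$.
> 2. Let $n$ be the dimension given by Lemma 11, and put $\varepsilon=\varepsilon(n)$. Choose an integer $\tau$ with $\varepsilon N/16\le\tau^2\le\varepsilon N/4$, and build the TV instance.
> 3. Repeat $\lceil 200\,\varepsilon^{-2}e^{16/\varepsilon}\rceil$ times:
>    - Draw pure noise $y_0\sim N(0,\tau^2I_N)$.
>    - Use $\hat\theta$ as in Lemma 11(b) to obtain $\hat u\in[-1,1]^N$.
>    - Accept if $\max_{u\in K}\langle\hat u,u\rangle\ge\varepsilon N/8$.
> 4. Reject.

*Figure 1: Deciding satisfiability with a TV estimator.*

### 3.2 Performance Guarantees

In both problems the estimator $\hat\theta=0$ has worst-case risk $n$. Call an estimator *$\varepsilon$-useful* if, on all instances with $n$ large,
$$R^*\le\varepsilon(n)\,n\quad\Longrightarrow\quad R(\hat\theta)\le(1-\varepsilon(n))\,n .$$
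This asks it to recover a little of the signal whenever almost all of it can be recovered. An estimator with ratio $g\ge1$ is $1/(2g)$-useful.

**Theorem 3.** The following hold for each of Problems 1 and 2.

1. Under (H0), no polynomial-time estimator is $(\log n)^{-a}$-useful, for any $a>0$.
2. Under (H1), there is $c>0$ such that no polynomial-time estimator is $\exp(-c\sqrt{\log n})$-useful.

In particular, (H0) excludes every polylogarithmic ratio, and (H1) excludes the ratio $\frac12\exp(c\sqrt{\log n})$.

*Proof Sketch.* We encode the satisfying assignment as a low-degree polynomial map over a large finite field. The system places signed weights on the legal restrictions of such a map to planes, and requires their marginals to agree. Distinct polynomials rarely collide. A value with large weight at one point can therefore be followed from plane to plane, and it extends to a global solution. Hence only the true solution can carry large weight, and $K$ is a needle.

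At the noise level of Figure 1, the minimax risk is small although the needle has squared length only $O(1/\varepsilon)$ in units of the noise. A useful estimator correlates with the needle when the signal is present. By Lemma 2, it also does so on pure noise with probability $e^{-O(1/\varepsilon)}$. A linear program recognizes success. ∎

**Remark 4.** Projection onto $\Theta$ is a convex quadratic program, so the difficulty does not come from fitting the data. In the hard instances of Problem 1, an estimator that computes just two sample means has risk at most $\varepsilon n$. The hard task is deciding which pixels to average together.

**Remark 5.** The theorem concerns algorithms that take the instance as input, so it does not cover unlimited preprocessing. Its instances have designed weights or operators and a polynomially large noise level. It makes no claim about unweighted grids or convolution operators.

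**Proposition 6.** With a polynomial-time estimator, Figure 1 runs in time $2^{O(\log^2v+1/\varepsilon)}$.

*Proof.* The construction and each repetition take time $s^{O(1)}=2^{O(\log^2v)}$. ∎

## 4 Extensions

**Polynomial gaps.** A planted clique supplies both a needle and a noisy observation of it. This removes the need for repetition and gives much larger gaps.

**Theorem 7.** Assume (PC).

1. There is $c>0$ such that no polynomial-time estimator has ratio $n^c$ for Problem 1 or for Problem 2.
2. For denoising over $\{\theta\in\mathbb R^n:\|D\theta\|_1\le C\}$, with a rational matrix $D$ as input, no polynomial-time estimator has ratio $n^c$ for any $c<1/4$.

**The exact price over polytopes.** Now let $A=I$ and $\sigma=1$. Let $\Theta$ be any polytope, given as a projection of the solution set of rational linear inequalities. Running time is measured in the length of this description.

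**Theorem 8.**

1. Least squares over $\Theta$ has risk at most $37+64\sqrt{nR^*}$.
2. Assume (PC), and let $0<\alpha<1$ and $\beta<(1+\alpha)/2$. No polynomial-time estimator has $R(\hat\theta)\le n^\beta$ on all polytopes with $R^*\le n^\alpha$ and $n$ large.

For example, over polytopes whose minimax risk is at most the univariate TV rate $n^{1/3}$, the best exponent available in polynomial time is $2/3$. A bound of the form in part 1 appears in Prasadan and Neykov (2025). The new statement is part 2.

**Online forecasting.** Suppose the pixels of Problem 1 are revealed once each, in an order fixed by an adversary, and each must be forecast before it is observed. This is the protocol of Baby et al. (2021) without repeated queries.

**Corollary 9.** The lower bounds on the ratio in Theorem 3 and Theorem 7(1) also hold for polynomial-time forecasters, relative to the online minimax risk, after decreasing $c$.

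## 5 Concluding Discussion

The efficient optimality of univariate TV-denoising does not follow from convexity. Under standard hypotheses it fails once we allow weighted second differences in the plane, or a general measurement operator on the line. No reduction to an efficient online learner can restore it. Positive results must use further structure of the weights or the operator.

Two questions remain open. We do not know whether a polynomial gap follows from a worst-case hypothesis, or whether hardness persists for convolution operators.

## A More on Related Work

Proof systems have long been used to show that quadratic objectives are hard to maximize over polytopes (Bellare and Rogaway, 1995). Such a gap is not enough here. We need a small minimax risk on *satisfiable* instances, so we must control all long vectors of the polytope.

Our arithmetization follows Babai et al. (1991), with the linearization step of Shen (1992). Consistent local marginals are in the style of Sherali and Adams (1990). Signed superpositions of local polynomials were used for lattice problems by Dinur et al. (2003). The crossing gadget is a linear version of the classical one (McColl, 1981). The conversion of bits to Gaussians comes from Ma and Wu (2015) and Brennan et al. (2018). Our use of Lemma 2 is analogous to guessing a short leakage in cryptography.

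## B Proofs of Technical Results

### B.1 Proof strategy for Theorem 3

The first lemma turns a formula into a needle. The second turns any needle into a TV instance.

**Lemma 10.** From a 3-CNF formula with $v=2^\ell$ variables, $v$ large, one can build in time $s^{O(1)}$ a system of size $s=2^{O(\log^2v)}$, with $N\ge v^{50}$, such that for $\rho=\sqrt N/v^2$:

- if the formula is unsatisfiable, the system is a $(0,\rho)$-needle;
- if it has exactly one solution, the system is a $(u^*,\rho)$-needle with $u^*\in\{\pm1\}^N$.

**Lemma 11.** Given a system of size $s$ and an integer $1\le\tau\le s$, one can build in time $s^{O(1)}$ an instance of either problem and an integer $\Lambda$ such that
$$\Lambda N\le n\le\Lambda(N+1),\qquad s\le n\le s^{O(1)}.$$
Neither $n$ nor $\Lambda$ depends on $\tau$. If the system is a $(u^*,\rho)$-needle, then:

(a) $R^*\le\Lambda(2\tau^2+50\rho^2)$.

(b) One call to any estimator $\hat\theta$, with polynomial additional work, maps $y_0\sim N(u^*,\tau^2I_N)$ to $\hat u\in[-1,1]^N$ with $\mathbb E\|\hat u-u^*\|^2\le R(\hat\theta)/\Lambda+1$.

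### B.2 Omitted Lemmas and Proofs

#### Certificates

Let $m=3\ell$, and let $\mathbb F$ be the field with $q=v^{50}$ elements. It has characteristic two. Write $z=(z^1,z^2,z^3)\in\mathbb F^m$, so that a Boolean $z$ names three variables of the formula.

For Boolean $z$ and $w\in\{0,1\}^3$, consider giving the named variables the values $w$. Set $\Phi(z,w)=0$ if equal variables receive equal values and no clause on these variables is violated. Otherwise set $\Phi(z,w)=1$. Extend $\Phi$ multilinearly over $\mathbb F$.

Put $r=4m+7$. A *certificate* is a polynomial map
$$f=\big(F_1,F_2,F_3,(H_{i,j})_{0\le i\le3,\ 0\le j\le m}\big):\mathbb F^m\to\mathbb F^r,$$
of degree at most two in each coordinate, such that:

- **(C1)** $F_i$ is multilinear and depends only on $z^i$.
- **(C2)** $H_{0,0}=\Phi(z,F_1,F_2,F_3)$, $H_{i,0}=F_i^2-F_i$ for $i\ge1$, and $H_{i,m}=0$ for all $i$.
- **(C3)** $H_{i,j}=(1-z_j)\,H_{i,j-1}|_{z_j=0}+z_j\,H_{i,j-1}|_{z_j=1}$ for $j\ge1$.

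By (C3), $H_{i,m}$ is the multilinear extension of the values of $H_{i,0}$ on $\{0,1\}^m$. So (C2) says that the three tables $F_i$ are Boolean, equal, and satisfy the formula. The tables determine all of $f$. Conversely, a satisfying assignment yields a map of the required degree, since only one $F_i$ depends on any given coordinate. Certificates are therefore in bijection with satisfying assignments.

All lines and planes below are parallel to the axes. A map of degree at most two on a line in direction $j$ is *legal* if it satisfies the degree restrictions of (C1) in $z_j$, condition (C2) at every point, and (C3) for this $j$. A map on a plane is legal if it has degree at most two in each coordinate and is legal on every line. Restrictions of certificates are legal. By the Schwartz–Zippel lemma,
$$\text{two distinct legal maps on a plane agree on at most a fraction }4/q\text{ of it.}\tag{1}$$

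**Lemma 12.** Let $\Gamma=S_1\times\dots\times S_m\subset\mathbb F^m$ with $|S_j|=8$. Suppose $f:\Gamma\to\mathbb F^r$ agrees with a legal map on every line that meets $\Gamma$. Then $f$ is the restriction of a certificate.

*Proof.* A polynomial of degree at most seven in each coordinate is determined by its values on $\Gamma$. Interpolate $f$ by such a polynomial. The coefficients of $z_j^3,\dots,z_j^7$ vanish on the product of the other $S_i$, so they vanish identically. The same argument gives (C1). On each line meeting $\Gamma$, the interpolant equals the legal map, since they are quadratics that agree at eight points. Thus (C2) and (C3) hold on $\Gamma$. These identities have degree at most seven in each coordinate, so they hold everywhere. ∎

#### Proof of Lemma 10

**The system.** There is a budgeted unknown $x_P(\phi)$ for each plane $P$ and each legal map $\phi$ on $P$. The budget is the number of planes, $b=\binom m2q^{m-2}$. There is a visible unknown $u(z,\chi)$ for each $z\in\mathbb F^m$ and each additive character $\chi:\mathbb F^r\to\{\pm1\}$. The rows of $M$ express the equations
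$$u(z,\chi)=\sum_\phi x_P(\phi)\chi(\phi(z))\qquad(z\in P),\tag{2}$$
$$\sum_{\phi|_L=\psi}x_P(\phi)=\sum_{\phi|_L=\psi}x_{P'}(\phi)\qquad(L\subset P\cap P'\text{ a line},\ \psi\text{ legal on }L).\tag{3}$$
A plane has at most $q^{9r}$ legal maps. The system can thus be built with a size $s\ge q^r$ satisfying $s=q^{O(m)}=2^{O(\log^2v)}$.

If there is a certificate $f^*$, put weight one on each $f^*|_P$. This gives an exact feasible solution with $u^*(z,\chi)=\chi(f^*(z))$.

Now fix any feasible vector, and define
$$\mu_z(a)=q^{-r}\sum_\chi u(z,\chi)\chi(a),\qquad a\in\mathbb F^r.$$
Parseval's identity gives $\|\mu_z\|_2\le1$. Since (2) holds up to $1/s$, it also gives, for $z\in P$,
$$\sum_a\Big|\mu_z(a)-\sum_{\phi(z)=a}x_P(\phi)\Big|\le\frac{q^{r/2}}s\le\frac1q.\tag{4}$$
For uniform $z$, the budget and (4) imply
$$\mathbb E\sum_{P\ni z}\|x_P\|_1\le\binom m2,\qquad \mathbb E\|\mu_z\|_1\le2.\tag{5}$$

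**Step 1: collisions are rare.** For $z\in P$, let
$$\gamma(P,z)^2=\sum_{\phi\ne\phi':\ \phi(z)=\phi'(z)}|x_P(\phi)|\,|x_P(\phi')|,$$
with the sum over ordered pairs. By (1) and Jensen's inequality, the average of $\gamma(P,z)$ over $z\in P$ is at most $2\|x_P\|_1/\sqrt q$.

Call $\{\phi:\phi(z)=a\}$ the *fiber* of $(z,a)$ in $P$, and call a member of largest absolute weight its *leader*. Suppose the fiber has total absolute weight $t$, of which the leader has $t_1$. Then
$$\gamma(P,z)^2\ge t^2-t_1t\ge(t-t_1)^2.$$
So the non-leaders have total absolute weight at most $\gamma(P,z)$.

Draw $z_0$ uniformly. Form $S_j$ by adding seven other distinct random elements to the $j$th coordinate of $z_0$, and let $\Gamma=\prod S_j$. Each of the $8^m=v^9$ indexed points of $\Gamma$ is uniform. Set
$$\eta=\frac1q+\sum_{z\in\Gamma}\sum_{P\ni z}\gamma(P,z).$$
By (5),
$$\mathbb E\eta\le q^{-1}+m^2v^{-16}.\tag{6}$$

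**Step 2: heavy values extend to a certificate.** Fix $\Gamma$. For $z\in\Gamma$, call $(z,a)$ *heavy* if $|\mu_z(a)|>4\eta$. By (4) and Step 1, its fiber in any plane $P\ni z$ has a leader $\phi$ with
$$|x_P(\phi)-\mu_z(a)|\le\eta,\qquad |x_P(\phi)|>3\eta.$$
This has two consequences.

(i) At every $z'\in P\cap\Gamma$, the map $\phi$ is the unique leader of its fiber, because non-leaders weigh at most $\eta$. Hence $|\mu_{z'}(\phi(z'))|\ge|\mu_z(a)|-2\eta$.

(ii) Suppose $P$ and $P'$ share a line $L\ni z$, and let $\phi,\phi'$ be the leaders for $(z,a)$. Then $\phi|_L=\phi'|_L$. Otherwise take $\psi=\phi|_L$ in (3). The left side exceeds $2\eta$ in absolute value. The right side involves only non-leaders, so it is at most $\eta$ in absolute value. But the two sides differ by at most $1/s\le\eta$.

By (ii), a heavy pair $(z,a)$ determines a legal map $\psi$ on each line $L\ni z$. A *step* from $z$ to $z'\in L\cap\Gamma$ replaces $(z,a)$ by $(z',\psi(z'))$.

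Suppose $|\mu_{z_0}(a_0)|>(2m+6)\eta$. By (i), every pair reached from $(z_0,a_0)$ in at most $m+1$ steps is heavy. Any two consecutive steps lie in a plane, and by (i) both follow the same leader in that plane. We may therefore swap consecutive steps in different directions, or merge consecutive steps in the same direction, without changing the final value.

These operations reduce every such walk to the one that changes the coordinates in increasing order. So the final value depends only on the endpoint, and defines $f:\Gamma\to\mathbb F^r$. Every point is reached in at most $m$ steps. One further step shows that $f$ agrees with a legal map on each line through that point.

By Lemma 12, a certificate exists. As it is unique, $a_0=f^*(z_0)$.

Let $\mu_z'$ be $\mu_z$ with the entry at $f^*(z)$ set to zero. If there is no certificate, let $\mu_z'=\mu_z$. We have shown that $\|\mu'_{z_0}\|_\infty\le(2m+6)\eta$. By (6), for large $v$,
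$$\mathbb E\|\mu_z'\|_\infty\le v^{-15}.$$
Since $\|\mu_z'\|_2\le1$, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E\|\mu_z'\|_2^2\le\mathbb E\|\mu_z'\|_2\le\mathbb E\sqrt{\|\mu_z'\|_\infty\|\mu_z\|_1}\le\sqrt{2v^{-15}}.\tag{7}$$
In the unsatisfiable case, Parseval's identity now gives $\|u\|^2\le Nv^{-4}$, as required.

**Step 3: the weight of the certificate is almost constant.** Let $\omega(z)=\mu_z(f^*(z))\in[-1,1]$. By (1) and (4), for $z$ uniform in a plane $P$,
$$\mathbb E\big|\omega(z)-x_P(f^*|_P)\big|\le(1+4\|x_P\|_1)/q.$$
Resampling one coordinate of a uniform point keeps it in a common plane. By (5), this changes $\omega$ by at most $6m^2/q$ in expected absolute value. Resampling the coordinates one at a time gives $\mathbb E|\omega(z)-\omega(z')|\le6m^3/q$ for independent uniform $z,z'$. Hence $\operatorname{Var}\omega\le6m^3/q$. By Parseval's identity and (7),
$$\frac1N\big\|u-(\mathbb E\omega)u^*\big\|^2=\mathbb E\|\mu_z'\|_2^2+\operatorname{Var}\omega\le v^{-4}.\qquad∎$$

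#### Proof of Lemma 11

In both constructions, the signal has a *head* of $N$ blocks with $\Lambda$ entries each, and a *tail* of $n_0\le s^{O(1)}$ entries. We design the tail first. We then choose a perfect square $\Lambda\ge16s^2n_0$, set $\sigma=\tau\sqrt\Lambda$, and finally choose a large integer $W$. All of these are $s^{O(1)}$.

For the analysis, group the blocks according to their value of $u^*$. Let $\Pi$ be the orthogonal projection onto signals that are constant on each group and zero on the tail. Its rank is at most two.

**Problem 1.** Introduce a ground variable $o$ and variables $p_i,\bar p_i$, intended to equal $o+\xi_i$ and $o-\xi_i$. Impose the relation $p_i-2o+\bar p_i=0$.

Each entry of $M\xi$ is a sum of at most $s$ terms $\pm\xi_i$. Put the corresponding variables at the leaves of a complete binary tree with fewer than $2s$ leaves, padding with $o$. Make each inner node a new variable, with the relation
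$$\text{left child}-2\,\text{node}+\text{right child}=0.$$
Also impose $\text{root}-o=0$. The differences $p_i-o$ for budgeted $i$ are called *budget terms*.

Draw this on a grid of polynomial size. Each variable is a *wire*: a connected set of pixels tied together by first-difference relations. It consists of one horizontal path and one downward branch for each occurrence of the variable. The branches for a relation or budget term end at two or three consecutive pixels.

Where wires carrying $a$ and $a'$ cross, replace the crossing by three relations
$$a-2c+a'=0,\qquad a-2c+d'=0,\qquad a'-2c+d=0.$$
Place the first between the incoming wires, the second on the side of $a$, and the third on the side of $a'$. This gadget is planar and fits after a constant refinement of the grid. It forces $d'=a'$ and $d=a$, with the sides exchanged.

This drawing, including its unused pixels, is the tail. Space the visible wires so that they reach its right edge in $N$ bands of equal height. Extend each band to the right by a rectangle of $\Lambda$ pixels, tied to its wire. These rectangles are the head.

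Give weight $W$ to relations, weight one to budget terms, and weight zero to all other differences. Set $C=b$. The vector $\xi^*$, with $o$ and the unused pixels equal to zero, gives $\theta^*\in\Theta$ whose $i$th block is constantly $u_i^*$.

Conversely, any $\theta\in\Theta$ violates each relation by at most $b/W$. These errors add along wires, gadgets and trees, and recovering an entry of $M\xi$ from a root multiplies them by less than $2s$. So for a large enough $W=s^{O(1)}$, the pixels of each wire agree up to $1/s^2$, and the vector $\xi_i=p_i-o$ satisfies
$$\|\xi\|_\infty\le2,\qquad\|x\|_1\le2b,\qquad\|M\xi\|_\infty\le1/s.$$
Thus $\xi/2$ is feasible. The tail has norm at most $\sqrt\Lambda$, and therefore
$$\|(I-\Pi)\theta\|\le(2\rho+2)\sqrt\Lambda\le4\rho\sqrt\Lambda.\tag{8}$$
The estimator $\Pi y$ proves (a).

**Problem 2.** The head consists of $N$ consecutive runs. The intended tail is $\xi$, followed by $2s$ copies of the string $(0,x_1,0,x_2,\dots,0)$. Let the rows of a matrix $E$ be:

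- each head entry minus its visible unknown;
- each intended zero;
- each copy of an $x_i$ minus the original;
- the rows of $M$.

Set $C=8sb$, and let $A$ consist of $I$ stacked on $WE$. Write $y=(y_1,y_2)$ accordingly. The signal $\theta^*$ built from $\xi^*$ has variation at most $4s+4sb\le C$, and $E\theta^*=0$.

For any true $\theta\in\Theta$, let $\tilde\theta$ minimize $\|y_2-WE\tilde\theta\|$ over $\Theta$, and put $d=\tilde\theta-\theta$. Then $\|Ed\|\le2\sigma\|Z_2\|/W$. By Markov's inequality, a polynomially large $W$ ensures $\|Ed\|_\infty\le1/(2s)$ except with probability $1/(4n)$.

On this event, read $\xi$ from the tail of $d$. Each repeated string has variation at least $2(\|x\|_1-1)$, while $d$ has variation at most $16sb$. So $\|x\|_1\le5b$, and $\xi/5$ is feasible. It follows that
$$\|(I-\Pi)d\|\le(5\rho+2)\sqrt\Lambda\le7\rho\sqrt\Lambda.$$
The estimator $\tilde\theta+\Pi(y_1-\tilde\theta)$ has error $(I-\Pi)d+\sigma\Pi Z_1$. Since always $\|d\|^2\le4n$, its risk is at most $49\rho^2\Lambda+1+2\sigma^2$. This proves (a).

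**Part (b).** For block $i$, draw independent standard normals $g_1,\dots,g_\Lambda$ with average $\bar g$. Use $y_{0,i}+\sigma(g_j-\bar g)$ as its observations. They are independent $N(u_i^*,\sigma^2)$ variables. Use pure noise for all other observations.

Only the mean of the tail is wrong. The resulting law is therefore within total variation distance $\sqrt{n_0}/\sigma\le1/(4s)$ of the law of $y$ under $\theta^*$. Run $\hat\theta$, average its output over each block, and clip to $[-1,1]$. The loss is at most $\|\hat\theta-\theta^*\|^2/\Lambda$ and also at most $4s$. This proves (b). ∎

### B.3 Proof of the main result: Theorem 3

Suppose $\hat\theta$ is $\varepsilon$-useful and $\varepsilon=\varepsilon(n)\ge1/v$. We show that Figure 1 is correct for large $v$.

If the formula is unsatisfiable, every $u\in K$ satisfies
$$\langle\hat u,u\rangle\le\sqrt N\rho=N/v^2<\varepsilon N/8.$$
So the algorithm always rejects.

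If the formula has exactly one solution, Lemmas 10 and 11(a) give
$$R^*\le\Lambda N(\varepsilon/2+50v^{-4})\le\varepsilon n.$$
Hence $R(\hat\theta)\le(1-\varepsilon)n$. By Lemma 11(b),
$$N-2\,\mathbb E_{u^*}\langle\hat u,u^*\rangle\le\mathbb E_{u^*}\|\hat u-u^*\|^2\le(1-\varepsilon)(N+1)+1\le(1-\varepsilon/2)N.$$
Thus $\langle\hat u,u^*\rangle$ has mean at least $\varepsilon N/4$. It is at most $N$, so the event $\mathcal E=\{\langle\hat u,u^*\rangle\ge\varepsilon N/8\}$ has $\mathbb P_{u^*}(\mathcal E)\ge\varepsilon/8$. By Lemma 2,
$$\mathbb P_0(\mathcal E)\ge(\varepsilon/8)^2e^{-16/\varepsilon}.$$
On $\mathcal E$ the algorithm accepts, because $u^*\in K$. Over all repetitions, it accepts with probability at least $1-e^{-3}$.

Finally, $\log n\le c_1^2\log^2v$ for an absolute constant $c_1$.

- If $\varepsilon(n)=(\log n)^{-a}$, Proposition 6 gives quasi-polynomial time.
- If $\varepsilon(n)=\exp(-c\sqrt{\log n})$ with $c\le1/c_1$, then $1/\varepsilon\le v^{cc_1}$ and the time is $2^{O(v^{cc_1})}$.

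In both cases $\varepsilon\ge1/v$ for large $v$. The Valiant–Vazirani reduction removes the uniqueness assumption with $v=t^{O(1)}$. The first case contradicts (H0). For small enough $c$, the second contradicts (H1). ∎

### B.4 Proofs for Section 4

We use two standard facts.

- Suppose an $N\times p$ matrix has i.i.d. rows with entries $\pm1$ and identity second-moment matrix. There is an absolute $c_0$ such that, if $N\ge c_0j\log^4p$, then with probability at least $1-p^{-\log^3p}$ it stretches every $j$-sparse vector by at most $\sqrt{2N}$ (Foucart and Rauhut, 2013, Theorem 12.31).
- If a matrix $Q$ stretches $j$-sparse vectors by at most $\lambda$, then sorting any $x$ into groups of $j$ entries gives
$$\|Qx\|\le\lambda\big(\|x\|+\|x\|_1/\sqrt j\big).\tag{9}$$

#### A needle from a clique

Fix $0<\epsilon<1/6$ and set
$$k=\lceil N^{1/2-\epsilon}\rceil,\quad\kappa=\lfloor k/4\rfloor,\quad b=\tbinom\kappa2,\quad h=\lceil\kappa\log^2N\rceil,\quad\rho=N^\epsilon\log^3N,\quad\tau=\lceil\log N\rceil.$$
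Split the vertices into three groups of size $N$, called rows, columns and probes. Let $G$ be the $\pm1$ adjacency matrix between rows and columns. Let $Q$ be the $N\times\binom N2$ matrix with entries $G_{ij}G_{ij'}$ for $j<j'$.

Consider the system with visible part $u$, budgeted part $x$, budget $b$, further unknowns $e\in\mathbb R^N$, and equations
$$bu=Qx+he.$$
It has size $O(N^2)$. Every feasible vector satisfies
$$\|x\|_1\le b,\qquad\|x\|\le\sqrt b,\qquad\|bu-Qx\|\le2h\sqrt N.\tag{10}$$
Let $S$ and $T$ be the clique's rows and columns. Both are empty if nothing is planted.

**Lemma 13.** With probability $1-N^{-\omega(1)}$, this system is a $(\mathbf 1_S,\rho)$-needle, and (10) alone implies $\operatorname{dist}(u,\mathbb R\mathbf 1_S)\le\rho$.

*Proof.* Without a clique, $Q$ satisfies the first fact with $j=b$. By (9) and (10), $\|Qx\|\le2\sqrt{2Nb}$. Hence $\|u\|=O(\sqrt N\log^2N/\kappa)=o(\rho)$.

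With a clique, $G$ is obtained from a uniform sign matrix $G^0$ by setting $S\times T$ to one. With the stated probability, each of the three groups contains at least $\kappa$ clique vertices.

Let $x$ indicate the pairs within a $\kappa$-subset $T'$ of $T$, chosen independently of $G^0$. For $i\in S$, we have $(Qx)_i=b$. For all other $i$, Hoeffding's inequality gives, with the stated probability,
$$|(Qx)_i|=\tfrac12\Big|\Big(\sum_{j\in T'}G_{ij}\Big)^2-\kappa\Big|\le h.$$
So $\mathbf 1_S$ extends to an exact feasible solution.

Now take any $(u,x)$ satisfying (10). Off $S$, the vector $Qx$ is the same as for $G^0$. On $S$, split the pairs into three types.

- Pairs inside $T$ contribute a multiple of $\mathbf 1_S$.
- Pairs disjoint from $T$ contribute as for $G^0$, so their contribution has norm $O(\sqrt{Nb})$.
- Mixed pairs contribute $G^0_{S,\cdot}\,x'$, where $x'_{j'}=\sum_{j\in T}x_{\{j,j'\}}$ for $j'\notin T$, and $x'=0$ on $T$.

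We have $\|x'\|\le\sqrt{kb}$ and $\|x'\|_1\le b$. By Hoeffding's inequality, a net and a union bound, all $k\times k$ submatrices of $G^0$ have operator norm $O(\sqrt{k\log N})$, except with probability $N^{-k}$. By (9), the mixed contribution has norm $O(b\sqrt{\log N})$. Adding the residual in (10) and dividing by $b$ proves the claim. ∎

**Lemma 14.** Under (PC), no polynomial-time procedure, given a planted system and $y_0\sim N(\mathbf 1_S,\tau^2I)$, returns $\hat u$ with $\|\hat u-\mathbf 1_S\|^2\le\kappa/4$ with probability $1-o(1)$.

*Proof.* Let $\varphi_a$ be the density of $N(a,\tau^2)$. Map $+1$ to a draw from $\varphi_1$, and map $-1$ to a draw from the density proportional to $(2\varphi_0-\varphi_1)_+$. The negative part of $2\varphi_0-\varphi_1$ has mass $e^{-\Omega(\tau^2)}$. A uniform sign is therefore mapped to $\varphi_0$ up to total variation $N^{-\omega(1)}$.

Apply this map to the edges between a probe and the rows. If the probe is in the clique, then conditionally on $G$ and the clique we obtain $N(\mathbf 1_S,\tau^2I)$, up to negligible error.

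Run the procedure for every probe. Declare a clique if some output satisfies $\max_{u\in K}\langle\hat u,u\rangle>\rho\|\hat u\|$. Without a clique, this cannot happen on the event of Lemma 13. With a clique, a successful output makes an angle of at most $30^\circ$ with $\mathbf 1_S\in K$. It passes the test because $\rho=o(\sqrt\kappa)$. ∎

#### Proof of Theorem 7

*Part 1.* Take $\epsilon=1/10$ and apply Lemma 11, so that $n=N^{O(1)}$. For small $c$, ratio $n^c$ implies ratio $N^{1/10}$. On the event of Lemma 13, we obtain
$$\mathbb E\|\hat u-\mathbf 1_S\|^2\le N^{1/10}(2\tau^2+50\rho^2)+1=o(\kappa).$$
By Markov's inequality, this contradicts Lemma 14.

*Part 2.* Let $|x|_*$ be the average of $|\langle g,x\rangle|$ over a polynomial-size family of four-wise independent sign vectors $g$ (Alon et al., 1986). Comparing second and fourth moments gives $\|x\|/\sqrt3\le|x|_*\le\|x\|$. Put $\theta=(u,N^{-3}x)$, so that $n\le N^2$, and impose
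$$\frac{\|x\|_1}{b}+\frac{|x|_*}{\lceil\sqrt b\,\rceil}+\frac{|bu-Qx|_*}{\lceil h\sqrt N\,\rceil}\le3.$$
This has the form $\|D\theta\|_1\le3$, and the exact solution from Lemma 13 satisfies it.

Every member of the class satisfies (10) after division by a constant, and has $\|N^{-3}x\|=o(1)$. Projection onto $\mathbb R(\mathbf 1_S,0)$ therefore shows that $R^*=O(\rho^2)$ at noise level $\tau$. The observations of $N^{-3}x$ can be replaced by pure noise at total variation cost $o(1)$.

An estimator with ratio $n^c$ has risk $O(N^{2c}\rho^2)$. For $c<1/4$ and small $\epsilon$, this is $o(\kappa)$, contradicting Lemma 14. ∎

#### Proof of Theorem 8

*Part 1.* Assume $R^*>0$, since otherwise $\Theta$ is a point. By convexity, $\Theta/8$ lies in a translate of $\Theta$. The minimax risk at noise level $8$ is thus at most $64R^*$. So at that level some estimator lands within $\delta=16\sqrt{R^*}$ of the truth with probability at least $1/2$, for every truth.

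Fix $\theta$ and $t>0$. Choose a maximal set of points $\theta_i\in\Theta$ within distance $t$ of $\theta$ and pairwise more than $2\delta$ apart. Their success events are disjoint. By Lemma 2, each has probability at least $e^{-t^2/64}/4$ under $\theta$. Hence there are at most $4e^{t^2/64}$ points.

Return to noise level one. The least squares error $d$ satisfies $\|d\|^2\le\langle Z,d\rangle$. If $\|d\|\ge t$, then $d'=td/\|d\|$ lies in $\Theta-\theta$ and has $\langle Z,d'\rangle\ge t^2$. So either some $\langle Z,\theta_i-\theta\rangle\ge t^2/2$, or $2\delta\|Z\|\ge t^2/2$. Therefore
$$\mathbb P(\|d\|^2\ge t^2)\le4e^{-7t^2/64}+\mathbb P(4\delta\|Z\|\ge t^2).$$
Integrating over $t^2$ proves the bound.

*Part 2.* Take a small $\epsilon<\alpha/3$. Set $a=(\alpha-3\epsilon)/(1-\alpha)$, $J=\lfloor N^a\rfloor$ and $n=JN$.

Given a planted system and its observation, generate $J-1$ independent such pairs. Insert the given pair at a uniformly random position. Apply the estimator to the product of the $J$ polytopes, after dividing the polytopes and the observations by $\tau$.

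With probability $1-o(1)$, all the systems are needles. Projecting each factor onto its needle then gives
$$R^*\le J(1+\rho^2/\tau^2)\le JN^{3\epsilon}\le n^\alpha.$$
Suppose the estimator has risk at most $n^\beta$. Conditionally on this event the pairs are exchangeable. So its expected loss on the given pair, in the original units, is at most
$$\tau^2n^\beta/J=N^{\beta(1+a)-a+o(1)}.$$
As $\epsilon\to0$, the exponent tends to $(\beta-\alpha)/(1-\alpha)<1/2$. For small fixed $\epsilon$ the loss is therefore $o(\kappa)$, contradicting Lemma 14. ∎

#### Proof of Corollary 9

On the instances of Lemma 11, forecast zero on the tail. On each of the at most two head groups, forecast the average of its past observations, starting with zero.

Within a group, the first forecast costs at most one, and the noise contributes at most $\sigma^2(1+\log n)$. By Hardy's inequality, the running averages of a sequence have Euclidean norm at most twice that of the sequence. Apply this to the deviations of $\theta$ from its group means. The total squared bias of the remaining forecasts is then at most $9\|(I-\Pi)\theta\|^2$.

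By (8), the online minimax risk is at most $O(\log n)$ times the bound in Lemma 11(a). That bound is the only property of $R^*$ used in the proofs of Theorem 3 and Theorem 7(1). A forecaster is also an estimator, so both proofs apply with the ratio multiplied by $O(\log n)$. ∎
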